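# ON THE LINEAR CONVERGENCE OF A RANDOMLY PERTURBED PARTIALLY ASYNCHRONOUS GRADIENT PROJECTION ALGORITHM TO A LOCAL MINIMIZER

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Tseng proved that the partially asynchronous gradient projection algorithm, run with a small stepsize on a product of closed convex sets, converges linearly to a stationary point. He assumed that the objective is bounded below with a Lipschitz gradient, that stationary points exist, that their isocost surfaces are separated, and that a local error bound holds. The limit may be a saddle point. We show, under the same assumptions on the problem and an explicit bound on the stepsize, that a small random perturbation of each update gives linear convergence to a *local minimizer* with probability one. The perturbation decays geometrically, with a ratio that must be close enough to one in terms of the error bound constant. No second derivatives, strict saddle condition or strict complementarity are needed, and the delays may be chosen by an adversary who sees the past. For unconstrained, twice continuously differentiable problems satisfying the same assumptions, with a smaller stepsize and a schedule fixed in advance, the unperturbed algorithm converges linearly to a local minimizer from almost every initial point.

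**KEY WORDS.** Partially asynchronous computation, gradient projection, error bound, saddle point, local minimizer, linear convergence.

## 1. Introduction

Consider minimizing a continuously differentiable function $f$ over a closed convex set $\mathcal X\subseteq\Re^m$. Write $\|\cdot\|$ for the Euclidean norm and $[\cdot]^+$ for the projection onto $\mathcal X$. The gradient projection iteration [Gol64], [LeP65]

$$x:=[x-\gamma\nabla f(x)]^+$$

has the stationary points of the problem as its fixed points. When $\mathcal X$ is a Cartesian product, the iteration can be shared among processors that work at their own pace, with information that is out of date by a bounded amount. This is the partially asynchronous algorithm of Bertsekas and Tsitsiklis [BeT89, Sec. 7.5]. Tseng [Tse91] proved that it converges linearly under a local error bound and a separation condition on the stationary points, without convexity of $f$.

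Zhou et al. [ZLY18] extended the analysis to proximal steps and to the Kurdyka–Łojasiewicz inequality. Cannelli et al. [CFS21] treated surrogate functions on graphs, and Ubl and Hale [UbH22] treated locally chosen stepsizes. For nonconvex $f$, these results all conclude that the limit is stationary. It need not be a minimizer, even locally.

A separate line of work concerns the avoidance of saddle points. For twice differentiable unconstrained problems, points of negative curvature are avoided by noisy iterations [Pem90], [JGN17] and by randomly initialized synchronous ones [LPP19]. Bornstein et al. [BLL22] reach approximate second order stationary points by a perturbed asynchronous method. With constraints the situation is worse, since gradient projection can converge to a strict saddle from a set of initial points of positive measure [NLR18]. The positive results of Davis and Drusvyatskiy [DaD22] and of Bianchi, Hachem and Schechtman [BHS24] require a smooth active manifold at the saddle. This amounts to strict complementarity, which can fail even for a quadratic function on a box.

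In this paper we show that Tseng's assumptions on the problem already suffice for convergence to a local minimizer. Each processor adds a small random vector to its update before projecting. If the stepsize obeys an explicit bound, and the perturbations decay geometrically but not too fast, then the iterates converge linearly and their limit is almost surely a local minimizer. To our knowledge this is new even for the synchronous algorithm. We also bound the probability that the linear rate has not set in by a given time, uniformly over schedules. An example shows that the perturbation can neither be omitted nor be made to decay much faster. It can be omitted, for almost every initial point, if $\mathcal X=\Re^m$, $f$ is twice continuously differentiable, the schedule is fixed and the stepsize is smaller.

The proof rests on applying the error bound *below* a stationary value. There it shows that, near a stationary point that is not a local minimizer, $f$ drops quadratically at every small scale. This takes the place of a negative eigenvalue of the Hessian.

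Section 2 states the results, and Section 3 draws the needed consequences of the error bound. Sections 4 and 5 prove the main result, first for arbitrary and then for random perturbations. Section 6 treats the unperturbed algorithm. Section 7 discusses extensions, and Section 8 proves a technical lemma.

## 2. Algorithm Description and Convergence Results

Let $\mathcal X=\mathcal X_1\times\cdots\times\mathcal X_n$, with each $\mathcal X_i$ nonempty, closed and convex. Partition $x=(x_1,\dots,x_n)$ and $\nabla f=(\nabla_1f,\dots,\nabla_nf)$ accordingly, and let $[\cdot]_i^+$ be the projection onto $\mathcal X_i$. From a given $x(0)\in\mathcal X$, the algorithm computes

$$x_i(t+1)=\begin{cases}[x_i(t)-\gamma\nabla_if(x^i(t))+w_i(t)]_i^+,&t\in T^i,\\ x_i(t),&t\notin T^i,\end{cases}\tag{2.1}$$

$$x^i(t)=\big(x_1(\tau^i_1(t)),\dots,x_n(\tau^i_n(t))\big).\tag{2.2}$$

Here $T^i$ is the set of update times of processor $i$, and the $\tau^i_j(t)$ are nonnegative integers. Together they form the *schedule*. We put $w_i(t)=0$ for $t\notin T^i$, and

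$$w_i(t)=\sigma\rho^t\omega_i(t),\qquad\|\omega_i(t)\|\le1,\qquad t\in T^i.\tag{2.3}$$

The algorithm of [BeT89] and [Tse91] is the case $\sigma=0$. The next three assumptions are those of [Tse91], and the first is in force throughout.

**Partial Asynchronism Assumption.** For some integer $B\ge1$, each $T^i$ meets every set of $B$ consecutive nonnegative integers, and $0\le t-\tau^i_j(t)\le B-1$ for all $i,j$ and $t\in T^i$.

Let $R(x)=x-[x-\nabla f(x)]^+$, let $\mathcal X^*=\{x\mid R(x)=0\}$, and let $\phi(x)$ be the distance from $x$ to $\mathcal X^*$.

**Assumption A.**

(a) $\inf_{\mathcal X}f>-\infty$.

(b) $\mathcal X^*\neq\emptyset$.

(c) $\nabla f$ has Lipschitz constant $L>0$ on $\mathcal X$.

**Assumption B.**

(a) For some $\epsilon>0$, any two points of $\mathcal X^*$ with different values of $f$ are at least $\epsilon$ apart.

(b) To each $\eta$ there correspond $\delta,\kappa>0$ such that $\phi(x)\le\kappa\|R(x)\|$ whenever $x\in\mathcal X$, $f(x)\le\eta$ and $\|R(x)\|\le\delta$.

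Assumption B holds, for instance, when $f$ is quadratic, $\mathcal X$ is polyhedral and $\mathcal X^*\ne\emptyset$ [LuT92]. Tseng's theorem is the following.

**Proposition 2.1** [Tse91]. Let Assumptions A and B hold and let $\sigma=0$. For every sufficiently small $\gamma>0$, the iterates converge at least linearly to a point of $\mathcal X^*$, with a $B$–step ratio $1-c\gamma$ for some $c>0$.

Our remaining assumption concerns only the algorithm. It lets the schedule depend on everything except the perturbations not yet drawn.

**Assumption C.** There is a filtration $\{\mathcal F_t\}$ such that the set $\{i\mid t\in T^i\}$ and the $\tau^i_j(t)$ are $\mathcal F_t$–measurable. The vectors $\omega_1(t),\dots,\omega_n(t)$ are $\mathcal F_{t+1}$–measurable and, given $\mathcal F_t$, are independent and uniformly distributed on the unit balls of their blocks. (They are drawn whether or not they are used.)

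Let $\eta=f(x(0))+2$ and $\Delta=\eta-\inf_{\mathcal X}f$, and let $\delta,\kappa$ correspond to $\eta$. Define

$$\alpha=1-\gamma L\Big(\frac12+(B-1)\sqrt n\Big),\quad K=\kappa+\frac{L\kappa^2}2,\quad M=\frac{24K+\gamma}{\alpha\gamma},\quad\rho_0=\Big(\frac M{M+1}\Big)^{1/(4B)}.\tag{2.4}$$

The following is our main result.

**Proposition 2.2.** Let Assumptions A and B hold, and suppose that

$$0<\gamma<\frac2{L(1+2(B-1)\sqrt n)},\qquad\rho_0<\rho<1,\qquad0\le\sigma\le\sqrt{\alpha\gamma(1-\rho^2)/n}.\tag{2.5}$$

(a) For every schedule and all perturbations of the form (2.3), the iterates converge to some $x^*\in\mathcal X^*$, and $\|x(t)-x^*\|=O(\rho^t)$.

(b) If $\sigma>0$ and Assumption C holds, then $x^*$ is a local minimizer of $f$ over $\mathcal X$ with probability one. More precisely, there exist $C>0$ and $\theta\in(0,1)$, depending only on $m,n,B,L,\gamma,\sigma,\rho,\epsilon,\delta,\kappa$ and $\Delta$, such that for every $\bar t\ge0$

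$$\Pr\big\{x^*\text{ is a local minimizer and }\|x(t)-x^*\|\le C\rho^t\ \ \forall t\ge\bar t\big\}\ \ge\ 1-C\theta^{\bar t}.\tag{2.6}$$

Since $\gamma<2/L$, we have

$$\rho_0^B\le1-\frac1{4(M+1)}\le1-\frac{\alpha\gamma}{96K+16/L}.$$

Thus $\rho$ can be chosen to keep a $B$–step ratio $1-c\gamma$, and part (a) with $\sigma=0$ contains Proposition 2.1. The stepsize range in (2.5) is the one given for square summability of the steps in [ZLY18, Theorem 5 and Remark 1 of the arXiv version]. Our contribution is part (b).

The second result concerns the algorithm exactly as it stands in [Tse91].

**Proposition 2.3.** Let Assumptions A and B hold, with $\mathcal X=\Re^m$ and $f$ twice continuously differentiable. Let $\sigma=0$ and $0<\gamma\le1/(8LB\sqrt n)$, and fix a schedule that does not depend on $x(0)$. Then, for Lebesgue almost every $x(0)$, the iterates converge at least linearly to a local minimizer of $f$.

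Two examples explain the restrictions in these statements. The first is in the spirit of [NLR18].

**Example 2.1.** Let $n=2$, $\mathcal X=[0,1]\times[-1,1]$ and $f(x)=x_1x_2+x_2^2/2$, so that Assumptions A and B hold. The origin is stationary but is not a local minimizer, since $f(a,-a)=-a^2/2$. Let both processors update at the multiples of $B$, using current values. Suppose that

$$\gamma\le\tfrac12,\quad\rho^B<1-\gamma,\quad\sigma\le\min\Big\{\frac\gamma4,\frac{1-\gamma-\rho^B}8\Big\},\quad x(0)\in[0,\gamma/4]\times[\tfrac12,\tfrac34].$$

By induction, for $k\ge1$ we have $x_1(kB)=0$ and

$$\frac{x_2(kB)}{(1-\gamma)^k}=x_2(0)-\frac{\gamma x_1(0)}{1-\gamma}+\sum_{j<k}\frac{w_2(jB)}{(1-\gamma)^{j+1}}\in\Big[\frac14,\frac78\Big].$$

Indeed, the first update sends $x_1$ to zero. Afterwards $\gamma x_2(kB)\ge\sigma\rho^{kB}$, so the projection keeps it there. Hence $x(t)\to0$ for every realization of the perturbations.

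Taking $\sigma=0$, we see that random initialization does not suffice under constraints. Taking $\sigma>0$, we see that Proposition 2.2(b) needs a lower bound on $\rho^B$ of the form $1-O(\gamma)$.

**Example 2.2.** Let $\mathcal X=\Re$ and $B=1$, with $f'(x)=|x|$ for $x\ge-1$ and $f'(x)=x+2$ for $x\le-1$. Then $\mathcal X^*=\{-2,0\}$ and $|f'|=\phi$, so Assumptions A and B hold. For $\sigma=0$ and $\gamma<1$, every $x(0)>0$ leads to $0$, which is not a local minimizer. Thus Proposition 2.3 fails if $\nabla f$ is merely Lipschitz continuous.

## 3. Behaviour of f Near the Solution Set

In this section Assumptions A and B hold, $\eta$ is any scalar, and $\delta,\kappa,K$ correspond to it. Let $\mathcal N(x)$ be the normal cone of $\mathcal X$ at $x\in\mathcal X$. If $g\in\nabla f(x)+\mathcal N(x)$ and $a>0$, then $x=[x+a(g-\nabla f(x))]^+$. Since the projection is nonexpansive,

$$\|x-[x-a\nabla f(x)]^+\|\le a\|g\|.\tag{3.1}$$

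For a scalar $v$, let $\phi_v(x)$ be the distance from $x$ to $\{\bar x\in\mathcal X^*\mid f(\bar x)=v\}$. Put

$$r_0=\min\{\delta/(2+L),\ \epsilon/3\}.$$

By Assumption B(a), a point $x$ satisfies $\phi_v(x)\le r_0$ for at most one $v$.

The first lemma is a two-sided form of a known consequence of Assumption B (see [LuT93], [LiP18]).

**Lemma 3.1.** Let $x\in\mathcal X$, $f(x)\le\eta$ and $\phi_v(x)\le r_0$. Then $v\le f(x)+Lr_0^2/2$ and

$$|f(x)-v|\le K\|g\|^2,\qquad\forall g\in\nabla f(x)+\mathcal N(x).$$

**Proof.** The map $R$ has Lipschitz constant $2+L$ on $\mathcal X$ and vanishes on $\mathcal X^*$, so $\|R(x)\|\le\delta$. Assumption B(b) and (3.1) give $\phi(x)\le\kappa\|g\|$.

Let $\bar x\in\mathcal X^*$ be nearest to $x$. It lies within $2r_0<\epsilon$ of a stationary point of value $v$, so $f(\bar x)=v$. We have $\langle\nabla f(\bar x),x-\bar x\rangle\ge0$ and $\langle\nabla f(x),x-\bar x\rangle\le\langle g,x-\bar x\rangle$. Expanding $f$ about $\bar x$ and about $x$ yields

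$$-\tfrac L2\phi(x)^2\le f(x)-v\le\|g\|\phi(x)+\tfrac L2\phi(x)^2.$$

Both claims follow. ■

The next lemma turns any descent below a stationary value into quadratic descent. Its proof adapts the variational argument used in the theory of metric regularity [Iof00].

**Lemma 3.2.** Let $z_0\in\mathcal X$ and $r>0$ satisfy $f(z_0)<v\le\eta$ and $\phi_v(z_0)+r\le r_0$. Then some $z\in\mathcal X$ satisfies

$$\|z-z_0\|=r,\qquad f(z)<v-\frac{r^2}{9K}.$$

**Proof.** Let $z$ maximize

$$\Psi(x)=\sqrt{\max\{v-f(x),0\}}-\frac{\|x-z_0\|}{3\sqrt K}$$

over the compact set $\{x\in\mathcal X\mid\|x-z_0\|\le r\}$. Then $\Psi(z)\ge\Psi(z_0)>0$, so $f(z)<v$ and the first term of $\Psi$ is smooth near $z$.

If $\|z-z_0\|<r$, the optimality condition supplies $g\in\nabla f(z)+\mathcal N(z)$ with

$$\|g\|\le\frac{2\sqrt{v-f(z)}}{3\sqrt K}.$$

Then $K\|g\|^2<v-f(z)$, contrary to Lemma 3.1. Hence $\|z-z_0\|=r$, and $\Psi(z)>0$ is the desired inequality. ■

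## 4. Convergence Proof for Arbitrary Perturbations

Let $s(t)=x(t+1)-x(t)$. For $t<0$ put $x(t)=x(0)$ and $w(t)=0$. Define

$$P(t)=\frac{L\sqrt n}2\sum_{k=1}^{B-1}(B-k)\|s(t-k)\|^2,\qquad V(t)=f(x(t))+P(t),$$

$$\beta(t)=\sum_{u=t-2B}^{t-1}\big(\|s(u)\|^2+\|w(u)\|^2\big).$$

Functions like $V$ are standard in asynchronous optimization (see, e.g., [SHY17]). The following lemma is a perturbed version of estimates in [Tse91] and [ZLY18]. It is proved in Section 8.

**Lemma 4.1.** Suppose only that Assumption A(c) holds and $\alpha>0$, and let the $w_i(t)$, $t\in T^i$, be arbitrary vectors. Then

$$V(t+1)\le V(t)-\frac\alpha{2\gamma}\|s(t)\|^2+\frac1{2\alpha\gamma}\|w(t)\|^2,\qquad\forall t\ge0.\tag{4.1}$$

For each $t\ge2B$ there exists $g(t)\in\nabla f(x(t))+\mathcal N(x(t))$ with

$$\gamma^2\|g(t)\|^2\le12\beta(t),\tag{4.2}$$

and moreover

$$\|s(t)\|\le5\sqrt{\beta(t)}+\|w(t)\|.\tag{4.3}$$

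From here to the end of Section 5 we assume the hypotheses of Proposition 2.2. Along any realization, let

$$W(t)=\frac1{\alpha\gamma}\sum_{u\ge t}\|w(u)\|^2,\qquad U(t)=V(t)+W(t).$$

By (2.5) and (4.1),

$$W(t)\le\rho^{2t},\qquad U(t)-U(t+1)\ge\frac\alpha{2\gamma}\big(\|s(t)\|^2+\|w(t)\|^2\big).\tag{4.4}$$

Thus $U$ is nonincreasing, $\inf_{\mathcal X}f\le f(x(t))\le U(t)\le\eta-1$, and

$$\beta(t)\le\frac{2\gamma}\alpha\big(U(t-2B)-U(t)\big),\qquad\forall t\ge2B.\tag{4.5}$$

Call a time $t$ *regular* if $t\ge2B$ and

$$\beta(t)\le\beta_0:=\min\Big\{\frac{\gamma^2\delta^2}{12},\ \frac{\gamma^2r_0^2}{48\kappa^2},\ \frac{r_0^2}4\Big\}.$$

**Lemma 4.2.** At most $N=2B+\lceil4B\gamma\Delta/(\alpha\beta_0)\rceil$ nonnegative times fail to be regular. For any interval of regular times there is a single $v$ with $\phi_v(x(t))\le r_0/2$ throughout the interval.

**Proof.** By (4.4), $\sum_t\beta(t)\le4B\gamma\Delta/\alpha$, which gives the first claim.

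At a regular time, (3.1) and (4.2) give $\|R(x(t))\|\le\|g(t)\|\le\delta$. Therefore $\phi(x(t))\le\kappa\|g(t)\|\le r_0/2$. If $t+1$ is also regular, then $\|s(t)\|\le r_0/2$. Stationary points nearest to $x(t)$ and to $x(t+1)$ are then at most $3r_0/2<\epsilon$ apart, so they have the same value. ■

Given $v$, define the *excess* and the *deficit*

$$y(t)=U(t)-v,\qquad\psi(t)=v-U(t)-W(t).$$

The first is nonincreasing and the second is nondecreasing. Near the stationary points of value $v$, an excess shrinks geometrically and a deficit grows geometrically. Put

$$q=\frac M{M+1}=\rho_0^{4B},\qquad C_0=\frac2{1-(\rho_0/\rho)^{4B}}.$$

**Lemma 4.3.** Let $0\le a\le t$, and suppose that $\phi_v(x(u))\le r_0$ for $a\le u\le t$.

(a) If $a'\ge a$ and $W(u)\le2\rho^{2\max\{u,a'\}}$ for all $u\ge a$, then

$$y(t)\le q^{-1}\rho_0^{2(t-a)}\max\{y(a),0\}+C_0\rho^{2\max\{t,a'\}}.$$

(b) If $\psi(a)\ge0$, then $\psi(t)\ge q\rho_0^{-2(t-a)}\psi(a)$.

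**Proof.** Let $a+2B\le u\le t$. Since $\gamma L(B-1)\sqrt n<1$, we have $P(u)\le\beta(u)/(2\gamma)$. Lemma 3.1, (4.2) and (4.5) give

$$|y(u)|\le\Big(\frac{12K}{\gamma^2}+\frac1{2\gamma}\Big)\beta(u)+W(u)\le M\big(y(u-2B)-y(u)\big)+W(u).\tag{4.6}$$

Let $J=\lfloor(t-a)/(2B)\rfloor$, so that $q^J\le q^{-1}\rho_0^{2(t-a)}$.

The bound on $y(u)$ in (4.6) gives $y(u)\le qy(u-2B)+W(u)$. Iterating and using the monotonicity of $y$,

$$y(t)\le q^Jy(a)+\sum_{k<J}q^kW(t-2Bk).$$

Since $W(t-2Bk)\le2\rho^{2\max\{t,a'\}-4Bk}$, part (a) follows.

The bound on $-y(u)$ in (4.6) gives

$$(M-1)\psi(u)\ge M\big(-y(u-2B)-W(u)\big)\ge M\psi(u-2B).$$

Here $M>1$ and $M/(M-1)\ge1/q$. If $\psi(a)\ge0$, iteration yields $\psi(t)\ge q^{-J}\psi(a)$, which proves part (b). ■

**Proof of Proposition 2.2(a).** By Lemma 4.2, there exist $a$ and $v$ with $\phi_v(x(t))\le r_0/2$ for all $t\ge a$. Since $U$ converges and $W\to0$, (4.6) shows that $y(t)\to0$. Hence $y\ge0$.

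Lemma 4.3(a) with $a'=a$ gives $y(t)=O(\rho^{2t})$. By (4.4), $\|s(t)\|^2\le(2\gamma/\alpha)y(t)$, so the iterates converge to some $x^*$ at the rate $O(\rho^t)$. Finally, $\|R(x(t))\|\le\|g(t)\|\to0$, so $x^*\in\mathcal X^*$. ■

## 5. Convergence Proof for Random Perturbations

We associate with each time $t$ a pattern of perturbations, of fixed length and fixed positive probability. The perturbations are first very small, which lets the iterates settle. If a substantially lower point is then within reach, they carry the iterates there. Otherwise they remain very small. This pattern is only a device of the proof, and the algorithm does not compute it.

Constants $C_1,C_2,\dots$ depend only on the quantities listed in Proposition 2.2(b). Fix an integer $A\ge3$ with $\rho_0^{1-1/A}\le\rho$, and let

$$\zeta=\frac{\sigma\rho^{2B}}{60\sqrt n}.$$

We shall choose, in this order, a small $\mu\in(0,1]$, a large integer $\ell\ge2B$, and a large integer $t_0$. They depend only on the same quantities, and the $C_j$ do not depend on them. Put $\vartheta=\rho^{2\ell}$. From the outset we require

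$$\mu^2\le\frac{\zeta^2}{9K},\qquad\vartheta\le\frac12,\qquad\sigma\vartheta\le\zeta,\qquad t_0\ge\ell+2B,\qquad4\zeta\rho^{t_0}\le r_0.\tag{5.1}$$

Fix $t$, and write $t'=t+\ell$ and $r=\rho^{t'}$. If $\phi_v(x(t))\le r_0$ for some (necessarily unique) $v$, call $z\in\mathcal X$ an *exit point* when

$$f(z)<v-\frac{\zeta^2r^2}{9K},\qquad\|z-[z-\gamma\nabla f(z)]^+\|<9\zeta r,\qquad\max_{0\le k<B}\|z-x(t'-k)\|<3\zeta r.\tag{5.2}$$

If there is no such $v$, there are no exit points. The exit points form a relatively open subset of $\mathcal X$. When this set is nonempty, let $z$ be its first member in a fixed dense sequence of $\mathcal X$, and put $\hat z=z-\gamma\nabla f(z)$. This choice is $\mathcal F_{t'}$–measurable.

Define *targets* $\hat\omega_i(u)$ for $t\le u<t+2\ell$ as follows. If there is an exit point, $t'\le u<t'+2B$ and $u\in T^i$, let

$$\hat\omega_i(u)=\frac{\hat z_i-x_i(u)+\gamma\nabla_if(x^i(u))}{\sigma\rho^u},\tag{5.3}$$

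provided this vector has norm at most $1/2$. In all other cases let $\hat\omega_i(u)=0$. Let $E_t$ be the event that

$$\|\omega_i(u)-\hat\omega_i(u)\|\le\vartheta\qquad\text{for all }i\text{ and }t\le u<t+2\ell.$$

Each target at time $u$ is $\mathcal F_u$–measurable, and the ball of radius $\vartheta$ about it lies in the unit ball. Hence $E_t\in\mathcal F_{t+2\ell}$ and, by Assumption C,

$$\Pr(E_t\mid\mathcal F_t)=p:=\vartheta^{2m\ell}>0.\tag{5.4}$$

The next lemma is deterministic.

**Lemma 5.1.** For suitable $\mu,\ell,t_0$ the following holds. If $t\ge t_0$, every time in $[t/A,At]$ is regular, and $E_t$ occurs, then $x^*$ is a local minimizer and $\|x(u)-x^*\|\le C_4\rho^u$ for all $u\ge t+\ell$.

**Proof.** Let $v$ be the value that Lemma 4.2 assigns to the interval $[t/A,At]$.

*Step 1: The deficit is small.* We claim that

$$\psi(t'+2B)<\tfrac12\mu^2r^2.\tag{5.5}$$

Otherwise, Lemma 4.3(b) on the interval $[t'+2B,3t]$ gives

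$$\psi(3t)\ge\tfrac12q\mu^2\rho_0^{-2(2t-\ell-2B)}\rho^{2t+2\ell}.$$

Since $\rho>\rho_0$, the right side tends to infinity with $t$. On the other hand, Lemma 3.1 gives $\psi(3t)\le v-\inf_{\mathcal X}f\le\Delta+Lr_0^2/2$. This is a contradiction if $t_0$ is large enough.

*Step 2: There is no exit point.* Suppose that there is one, and let $z$ be the one selected. We show by induction on $u\in[t',t'+2B]$ that

$$\|x_j(\tau)-z_j\|\le10\zeta r\qquad\text{for all }j\text{ and }t'-B<\tau\le u.\tag{5.6}$$

For $u=t'$ this follows from (5.2). Suppose that it holds for some $u<t'+2B$, and let $u\in T^i$. Since $\gamma L<2$, the numerator in (5.3) has norm at most

$$\|z_i-x_i(u)\|+\gamma L\|z-x^i(u)\|\le30\sqrt n\,\zeta r\le\tfrac12\sigma\rho^u.$$

So the target is given by (5.3). On $E_t$, therefore, $x_i(u+1)$ is the projection of a point within $\sigma\vartheta r\le\zeta r$ of $\hat z_i$. The second inequality in (5.2) now gives (5.6) for $u+1$.

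Every processor updates during $[t',t'+B-1]$. Consequently

$$x(u)=[\hat z+d(u)]^+,\qquad\|d(u)\|\le\sqrt n\,\sigma\vartheta r,\qquad t'+B\le u\le t'+2B.$$

In particular, each step entering $P(t'+2B)$ has norm at most $2\sqrt n\,\sigma\vartheta r$. The projection inequality and Assumption A(c) also give

$$f(x(u))-f(z)\le-\Big(\frac1\gamma-\frac L2\Big)\|x(u)-z\|^2+\frac1\gamma\|d(u)\|\,\|x(u)-z\|\le\frac{\|d(u)\|^2}{4\alpha\gamma}.$$

By (5.1) and (5.2), it follows that

$$V(t'+2B)\le v-\mu^2r^2+C_1\vartheta^2r^2.$$

The targets vanish from time $t'+2B$ on, so

$$W(t'+2B)\le\vartheta^2r^2+\rho^{2(t+2\ell)}\le2\vartheta r^2.$$

As $\psi=v-V-2W$, we obtain $\psi(t'+2B)\ge(\mu^2-C_1\vartheta^2-4\vartheta)r^2$. For large $\ell$ this contradicts (5.5).

*Step 3: The iterates have settled at time $t'$.* By Step 2 all targets vanish. Hence

$$W(u)\le2\rho^{2\max\{u,t+2\ell\}},\qquad\forall u\ge t.\tag{5.7}$$

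Apply Lemma 4.3(a) with $a=a'=\lceil t/A\rceil$. Since $y\le\Delta$ and $\rho_0^{1-1/A}\le\rho$, it bounds $y(t)$ by a constant times $\rho^{2t}$. Apply it again with $a=t$ and $a'=t+2\ell$, using (5.7). We obtain

$$y(u)\le b(u)^2,\qquad b(u):=C_2\big(\rho^t\rho_0^{u-t}+\rho^{\max\{u,t+2\ell\}}\big),\tag{5.8}$$

for every $u\ge t$ such that $\phi_v(x(\cdot))\le r_0$ on $[t,u]$. Moreover, for large $\ell$,

$$\sum_{u\ge t'-2B}b(u)\le C_2r\Big(\frac{(\rho_0/\rho)^\ell}{\rho_0^{2B}(1-\rho_0)}+\Big(\ell+2B+\frac1{1-\rho}\Big)\rho^\ell\Big)\le\mu r.\tag{5.9}$$

By (5.5), (5.7) and the monotonicity of $\psi$, again for large $\ell$,

$$y(t')=-\psi(t')-W(t')\ge-\big(\tfrac12\mu^2+2\vartheta\big)r^2\ge-\mu^2r^2.$$

In particular $v\le U(t')+1\le\eta$. Also $y(t'-2B)\le\mu^2r^2$ by (5.8) and (5.9), so (4.5) gives $\beta(t')\le4\gamma\mu^2r^2/\alpha$. If $\mu$ is small enough, the definition of $\beta$, together with (3.1) and (4.2), yields

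$$\max_{0\le k<B}\|x(t'-k)-x(t')\|<\zeta r,\qquad\|x(t')-[x(t')-\gamma\nabla f(x(t'))]^+\|<\zeta r.\tag{5.10}$$

*Step 4: No nearby point lies below $v$.* Let $\mathcal B=\{x\in\mathcal X\mid\|x-x(t')\|\le\zeta r\}$. Suppose that $f(z_0)<v$ for some $z_0\in\mathcal B$. By (5.1),

$$\phi_v(z_0)+\zeta r\le r_0/2+2\zeta r\le r_0.$$

Lemma 3.2 then gives $z\in\mathcal X$ with $\|z-x(t')\|\le2\zeta r$ and $f(z)<v-\zeta^2r^2/(9K)$. The map $x\mapsto x-[x-\gamma\nabla f(x)]^+$ has Lipschitz constant $2+\gamma L<4$ on $\mathcal X$. By (5.10), therefore, $z$ is an exit point, contrary to Step 2. Thus $f\ge v$ on $\mathcal B$.

*Step 5: The iterates remain in $\mathcal B$.* This is a capture argument of Łojasiewicz type (compare [AMA05]). Suppose that $x(t'),\dots,x(u)$ lie in $\mathcal B$. Then (5.8) is valid up to time $u$, and Step 4 gives

$$0\le W(u)\le y(u)\le y(u-2B)\le b(u-2B)^2.$$

By (4.5), $\beta(u)\le(2\gamma/\alpha)b(u-2B)^2$. Also $\|w(u)\|^2\le\alpha\gamma W(u)$. Hence (4.3) yields

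$$\|s(u)\|\le C_3b(u-2B).\tag{5.11}$$

Take $\mu\le\zeta/(2C_3)$. By (5.9) and induction, (5.11) holds for all $u\ge t'$, and all these iterates lie within $\zeta r/2$ of $x(t')$.

The limit $x^*$ is stationary and $\phi_v(x^*)\le r_0<\epsilon$, so $f(x^*)=v$. Since $\mathcal B$ is a neighborhood of $x^*$ in $\mathcal X$, Step 4 shows that $x^*$ is a local minimizer. Finally $b(u)\le2C_2\rho^u$, so summing (5.11) gives the stated rate. ■

**Proof of Proposition 2.2(b).** Given $\bar t$, let $a_k=\bar t\,(4A^2)^{-k-1}$ for $k=0,\dots,N$. The $N+1$ intervals $[a_k,2A^2a_k]$ are disjoint. By Lemma 4.2, on every realization at least one of them contains only regular times.

Let $I_k$ be the set of multiples of $2\ell$ in $[Aa_k,2Aa_k]$. For $t\in I_k$ we have $[t/A,At]\subseteq[a_k,2A^2a_k]$. If $\bar t$ exceeds a suitable constant, then every $t\in\bigcup_kI_k$ satisfies $t\ge t_0$ and $t+\ell\le\bar t$. By Lemma 5.1, the event in (2.6) then occurs whenever each $I_k$ contains some $t$ for which $E_t$ occurs.

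By (5.4) and successive conditioning, the probability that this fails is at most

$$\sum_{k=0}^N(1-p)^{|I_k|}\le(N+1)(1-p)^{\lfloor Aa_N/(2\ell)\rfloor}.$$

Since $a_N$ is a fixed positive multiple of $\bar t$, this is at most $C\theta^{\bar t}$. Enlarging $C$ covers the remaining values of $\bar t$ and ensures $C\ge C_4$. Letting $\bar t\to\infty$ gives the almost sure statement. ■

## 6. Convergence Proof for the Unperturbed Case

We now prove Proposition 2.3. By Proposition 2.2(a), every run converges linearly to a stationary point. It remains to show that the initial points leading to other points than local minimizers form a null set.

The iteration depends on time and on past iterates, so the stable manifold theorem used in [LPP19] does not apply directly. We combine instead two classical ideas: the invertibility of systems with small delays [Dri76], and indefinite quadratic Lyapunov functions [Lew80].

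Let $\xi(t)$ be the difference of two runs with the same schedule. Let $\tilde s(t)=\xi(t+1)-\xi(t)$, and form $\xi^i(t)$ as in (2.2). Put $h=\gamma L\sqrt n\le1/(8B)$.

**Lemma 6.1.** For all $t$ we have $\|\tilde s(t)\|\le2h\|\xi(t)\|$, and $\|\xi^i(t)\|\le2\|\xi(t)\|$ if $t\in T^i$. In particular, each map $x(0)\mapsto x(t)$ is one-to-one, and it and its inverse are Lipschitz continuous.

**Proof.** The first inequality is trivial at negative times. Suppose that it holds before time $t$. For $1\le k<B$ we then have

$$\|\xi(t-k)\|\le(1-2h)^{-k}\|\xi(t)\|\le\tfrac43\|\xi(t)\|.$$

Hence

$$\|\xi^i(t)\|\le\|\xi(t)\|+\sum_{k=1}^{B-1}\|\tilde s(t-k)\|\le2\|\xi(t)\|.$$

Since $\|\tilde s_i(t)\|\le\gamma L\|\xi^i(t)\|$ for $t\in T^i$, the induction is complete. It follows that $(1-2h)^t\|\xi(0)\|\le\|\xi(t)\|\le(1+2h)^t\|\xi(0)\|$. ■

Fix a stationary point $x^\circ$ that is not a local minimizer, and let $H=\nabla^2f(x^\circ)$. Apply Lemma 3.2 with $\eta=v=f(x^\circ)$. For every small $r$ it gives a point within $2r$ of $x^\circ$ at which $f<v-r^2/(9K)$. By Taylor's theorem, $H$ has an eigenvalue $-\lambda<0$. Let $e$ be a corresponding unit eigenvector, and note that $\lambda\le L$.

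Let $\lambda'$ be the least modulus of a nonzero eigenvalue of $H$, and put

$$G=\frac6{\gamma^2\lambda'},\qquad c=\min\Big\{\frac{\sqrt\lambda}2,\ \frac\alpha{8\gamma\sqrt{2BG}}\Big\}.$$

Choose $\chi>0$ so small that

$$\chi\le\frac{\gamma\lambda}2,\qquad\chi':=\frac{8B\chi^2}{\alpha\gamma c^2}\le\min\Big\{\frac12,\ \frac\alpha{8\gamma G}\Big\}.\tag{6.1}$$

Let $\mathcal O$ be a product of closed balls about the blocks of $x^\circ$, on which $\|\nabla^2f-H\|\le\chi/(2\gamma\sqrt n)$. For an integer $t_1\ge B$, let $\mathcal S$ be the closed set of initial points whose runs lie in $\mathcal O$ at all times $t\ge t_1-B$.

The interiors of countably many such sets $\mathcal O$ cover the stationary points that are not local minimizers. It therefore suffices to prove that each $\mathcal S$ is a null set.

Let $\xi$ be the difference of the runs from two distinct points of $\mathcal S$. We regard $\xi$ as a run of (2.1) for the objective $\frac12\langle\xi,H\xi\rangle$, with the linearization errors as perturbations $\tilde w$. Since $\mathcal O$ is a convex product set, Lemma 6.1 gives

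$$\|\tilde w(t)\|\le\chi\|\xi(t)\|,\qquad\forall t\ge t_1.\tag{6.2}$$

Lemma 4.1 applies to this run. Denote its quantities by $\tilde P,\tilde V,\tilde\beta$, and let $Y=-\tilde V$.

**Lemma 6.2.** $Y(t)<c^2\|\xi(t)\|^2$ for all $t\ge t_1$.

**Proof.** Suppose that $Y(a)\ge c^2\|\xi(a)\|^2$ for some $a\ge t_1$, and let $t=a+2B$. By Lemma 6.1, $\xi(a)\neq0$, so $Y(a)>0$. By (4.2),

$$Y(t)\le-\tfrac12\langle\xi(t),H\xi(t)\rangle\le\frac{\|H\xi(t)\|^2}{2\lambda'}\le G\tilde\beta(t).\tag{6.3}$$

On $[a,t]$ we have $\|\xi(u)\|\le2\|\xi(a)\|$. Summing (4.1) and using (6.2), we obtain

$$Y(t)-Y(a)\ge\frac\alpha{2\gamma}\tilde\beta(t)-\frac1{\alpha\gamma}\sum_{u=a}^{t-1}\|\tilde w(u)\|^2\ge\frac\alpha{2\gamma}\tilde\beta(t)-\chi'Y(a).$$

By (6.1) and (6.3), this implies first that $Y(a)\le2Y(t)\le2G\tilde\beta(t)$, and then that

$$Y(t)-Y(a)\ge\frac\alpha{4\gamma}\tilde\beta(t)\ge\frac\alpha{8\gamma G}Y(a).\tag{6.4}$$

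Dividing the first inequality in (6.4) by $\sqrt{Y(t)}+\sqrt{Y(a)}\le2\sqrt{G\tilde\beta(t)}$ gives

$$\sqrt{Y(t)}-\sqrt{Y(a)}\ge\frac{\alpha\sqrt{\tilde\beta(t)}}{8\gamma\sqrt G}\ge c\|\xi(t)-\xi(a)\|.$$

Hence $Y(t)\ge c^2\|\xi(t)\|^2$, and the argument can be repeated. By (6.4), $Y(a+2Bk)\to\infty$. This is impossible, since $Y\le L\|\xi\|^2/2$ and both runs stay in the bounded set $\mathcal O$. ■

Let $\nu=1-1/(2B)$, so that $\nu<1-2h$. Fix $t\ge t_1$ with $(\nu/(1-2h))^{t-t_1}\le\gamma\lambda$. This time does not depend on the two runs.

**Lemma 6.3.** $\xi(t)$ is not a multiple of $e$.

**Proof.** Suppose that it is, so that $\|H\xi(t)\|=\lambda\|\xi(t)\|$. Let

$$\Lambda=\max_{u<t}\nu^{t-u}\|\tilde s(u)\|,$$

and let $u$ attain the maximum. By Lemma 6.1, $\|\xi(u)\|\le(1-2h)^{u-t}\|\xi(t)\|$.

If $u<t_1$, the choice of $t$ gives $\Lambda\le\gamma\lambda\|\xi(t)\|$. If $u\ge t_1$, then (6.2) gives

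$$\|\tilde s(u)\|\le\gamma\|H\xi(t)\|+\gamma L\sum_{j=u}^{t-1}\|\tilde s(j)\|+h\sum_{k=1}^{B-1}\|\tilde s(u-k)\|+\chi\|\xi(u)\|.$$

Multiply by $\nu^{t-u}$, and use $\sum_{j\ge0}\nu^j=2B$ and $\nu^{-(B-1)}\le2$. This yields

$$\Lambda\le(\gamma\lambda+\chi)\|\xi(t)\|+(2B\gamma L+2Bh)\Lambda\le\tfrac32\gamma\lambda\|\xi(t)\|+\tfrac12\Lambda.$$

In both cases $\Lambda\le3\gamma\lambda\|\xi(t)\|$. Since $\|\tilde s(t-k)\|\le2\Lambda$ for $1\le k<B$,

$$\tilde P(t)\le L\sqrt nB^2\Lambda^2\le9(Bh)(B\gamma\lambda)\lambda\|\xi(t)\|^2\le\tfrac9{64}\lambda\|\xi(t)\|^2.$$

Thus $Y(t)\ge(\frac12-\frac9{64})\lambda\|\xi(t)\|^2\ge c^2\|\xi(t)\|^2$, contrary to Lemma 6.2. ■

**Proof of Proposition 2.3.** By Lemmas 6.1 and 6.3, the image of $\mathcal S$ under $x(0)\mapsto x(t)$ is a closed set that meets each line parallel to $e$ at most once. It is a null set by Fubini's theorem. The inverse map is Lipschitz continuous, so $\mathcal S$ is a null set too. ■

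## 7. Extensions

The uniform distribution was used only in (5.4). It is enough that the $\omega_i(t)$ lie in the unit balls and that their joint conditional law dominate a fixed positive multiple of Lebesgue measure on the product of the balls of some fixed radius $b_0\in(0,1]$ about the origin. In Section 5 one then replaces $\zeta$ by $b_0\zeta$, and the bounds $1/2$ on $\vartheta$ and on the targets by $b_0/2$. Equation (5.4) becomes a positive lower bound, and $C$ and $\theta$ depend also on the two new constants. In particular, the processors need to know the time $t$ in (2.3) only up to a bounded error.

Our results have two limitations. First, the constants $C$ and $\theta$ in (2.6) deteriorate very quickly with the dimension, and we make no claim of polynomial complexity. Some deterioration is to be expected, because approximating a local minimizer of a quadratic function over a polytope is NP-hard [AhZ22].

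Second, the admissible values of $\rho$ depend on the error bound constant $\kappa$, which may be unknown. We leave open whether the processors can adapt the size of their perturbations, from local information alone, so as to keep both the linear rate and the local minimality of the limit.

## 8. Proof of Lemma 4.1

Let $e_i(t)=\nabla_if(x^i(t))-\nabla_if(x(t))$ for $t\in T^i$, and $e_i(t)=0$ otherwise. The vector $x(t)-x^i(t)$ is the sum of the vectors $s(t-k)$, $1\le k<B$, each with some blocks replaced by zero. Therefore

$$\|e(t)\|\le L\sqrt n\sum_{k=1}^{B-1}\|s(t-k)\|.\tag{8.1}$$

For $t\in T^i$, the projection inequality gives

$$\langle\gamma\nabla_if(x^i(t))-w_i(t),s_i(t)\rangle\le-\|s_i(t)\|^2.$$

Summing over $i$ and using Assumption A(c), we obtain

$$f(x(t+1))-f(x(t))\le-\Big(\frac1\gamma-\frac L2\Big)\|s(t)\|^2+\|e(t)\|\,\|s(t)\|+\frac1\gamma\|w(t)\|\,\|s(t)\|.$$

By (8.1) and the definition of $P$,

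$$\|e(t)\|\,\|s(t)\|\le\frac{L\sqrt n}2\Big((B-1)\|s(t)\|^2+\sum_{k=1}^{B-1}\|s(t-k)\|^2\Big),$$

$$P(t+1)-P(t)=\frac{L\sqrt n}2\Big((B-1)\|s(t)\|^2-\sum_{k=1}^{B-1}\|s(t-k)\|^2\Big).$$

Combining the last three relations yields

$$V(t+1)-V(t)\le-\frac\alpha\gamma\|s(t)\|^2+\frac1\gamma\|w(t)\|\,\|s(t)\|,$$

and (4.1) follows from Young's inequality.

Now let $t\ge2B$, and let $t_i\in[t-B,t-1]$ be the last update time of processor $i$ before $t$. Since $x_i(t)=x_i(t_i+1)$, the vector

$$\pi_i=\frac{w_i(t_i)-s_i(t_i)}\gamma-\nabla_if(x^i(t_i))$$

is normal to $\mathcal X_i$ at $x_i(t)$. Put $g(t)=\nabla f(x(t))+(\pi_1,\dots,\pi_n)$. Then $\gamma g(t)$ is the sum of the two vectors with blocks

$$w_i(t_i)-s_i(t_i)\qquad\text{and}\qquad\gamma\big(\nabla_if(x(t))-\nabla_if(x^i(t_i))\big).$$

The first has norm at most $\sqrt{2\beta(t)}$. For the second, suppose first that $B=1$. Then $x^i(t_i)=x(t-1)$ for all $i$, so its norm is at most $\gamma L\|s(t-1)\|\le2\sqrt{\beta(t)}$. If $B\ge2$, then

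$$\|x(t)-x^i(t_i)\|\le\sum_{u=t-2B+1}^{t-1}\|s(u)\|\le\sqrt{(2B-1)\beta(t)}.$$

Since $\gamma L\sqrt n(B-1)<1$ and $\sqrt{2B-1}\le2(B-1)$, its norm is again at most $2\sqrt{\beta(t)}$. As $(2+\sqrt2)^2<12$, this proves (4.2).

Finally, $x_i(t)=[x_i(t)+\gamma\pi_i]_i^+$. Comparing this with (2.1) gives, for $t\in T^i$,

$$\|s_i(t)\|\le\|\gamma g_i(t)+\gamma e_i(t)-w_i(t)\|.$$

By (8.1), $\gamma\|e(t)\|\le\sqrt{\beta(t)}$. Together with (4.2), this proves (4.3). ■
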